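# A Wide Neighborhood Infeasible-Interior-Point Method for Symmetric Cone Programming with Complexity Governed by the Slice Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a symmetric cone program of rank $r$ with $m$ independent constraints that has a primal–dual optimal solution with zero gap. Let $\vartheta\le\min\{m,r\}$ be the slice rank of its constraint operator. We give a deterministic infeasible-interior-point method that, in exact arithmetic, reduces the gap and both residuals by a factor $\varepsilon$ in $\mathcal O(\sqrt\vartheta\log(2r/\vartheta)\log(2r\Psi/\varepsilon)+\log m)$ iterations. Here $\Psi\ge1$ bounds the size of a solution relative to the customary starting point. The method needs neither $\Psi$ nor $\vartheta$ nor a decomposition attaining $\vartheta$. The slice rank can stay bounded while both $m$ and $r$ grow.

**Keywords** Jordan algebra · Symmetric cone programming · Infeasible-interior-point method · Slice rank · Polynomial complexity

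## 1 Introduction

Symmetric cone programming (SCP) contains linear programming (LP), second order cone programming and semidefinite programming (SDP). Since the work of Nesterov and Todd [1] and Schmieta and Alizadeh [2], iteration bounds for its interior-point methods have usually been expressed through the rank $r$ of the cone.

Infeasible-interior-point methods (IIPMs) start from points that may violate the linear equations. Rangarajan [3] proved an $\mathcal O(r^2\log\varepsilon^{-1})$ bound for an IIPM with the Nesterov–Todd (NT) direction. Using the wide neighborhood of Ai and Zhang [4], Liu, Yang and Liu [5, Theorem 6.1] obtained $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$, where $\kappa=1$ for the NT direction and $\kappa=\mathcal O(\sqrt r)$ for the $xs$ and $sx$ directions. Their constant is quadratic in the relative size $\Psi$ of a solution. Arc search lowers $r^{1.5}$ to $r^{1.25}$ [6], full NT steps give the factor $r$ [7], and homogeneous models give $\sqrt r$ [8, 9].

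Other methods exploit a small number $m$ of constraints. The hybrid volumetric barrier gives the factor $(mr)^{1/4}$ for SDP [10, 11], and Lee and Sidford [12] reached $\sqrt m$ for LP, up to logarithms. Recently, Song and Zhang [13] constructed an SDP barrier with parameter $\mathcal O(m\log^2(2mr))$. Up to logarithms, the best general bound we know of is therefore $\sqrt{\min\{m,r\}}$.

We replace $\min\{m,r\}$ by a smaller invariant of the constraint operator $A$:
$$\vartheta:=\min\{\,r-\operatorname{tr}q+\operatorname{rank}(AQ_q):\ q^2=q\,\},\tag{1}$$
where $Q_q$ is the quadratic representation of $q$. Taking $q=0$ gives $r$, and taking the identity gives $m$. If $A$ is surjective and an optimal solution with zero gap exists, our method meets the three stopping criteria of [5], relative to the same starting point, in
$$\mathcal O\big(\sqrt\vartheta\,\log(2r/\vartheta)\log(2r\Psi/\varepsilon)+\log m\big)\tag{2}$$
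iterations. For example, there are SDPs with $m\ge r$ and $\vartheta\le\sqrt r$. On them the exponent of $r$ drops from $1/2$ to at most $1/4$, in whatever basis the data are given. When $\vartheta$ has the order of $\min\{m,r\}$, as in LP, there is no polynomial gain over the best of the bounds above.

The closest earlier work is [13]. For real symmetric matrices, the trace-power term of our potential, its weight and proxy Hessian, and its analysis along exponential curves are due to Song and Zhang. They also alternate two kinds of steps and correct the primal residual at the end. We prove the estimates we need for all Euclidean Jordan algebras. We apply the trace-power term only to an approximately low-dimensional compression of the problem, and control the rest by a Schur complement barrier of the kind used for matrix norms in [10]. The compression is found by a procedure in the spirit of tensor scaling [14]; related results on the $G$-stable rank are in [15, 16].

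Sections 2 and 3 collect the algebraic tools and state the problem. Section 4 constructs the compression and the potential, and Sect. 5 analyzes the steps. The algorithm and its complexity appear in Sect. 6, followed by conclusions in Sect. 7.

## 2 Euclidean Jordan Algebra and Symmetric Cones

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $x\succeq y$ if $x-y\in\mathcal K$, and $x\succ0$ if $x\in\operatorname{int}\mathcal K$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm of a vector. Put $L_xy=x\circ y$, $Q_x=2L_x^2-L_{x^2}$ and $\operatorname{cond}(x)=\lambda_{\max}(x)/\lambda_{\min}(x)$. We count $0$ as an idempotent. The following facts are standard [17].

**(J1)** $Q_x$ is self-adjoint, $Q_x\mathcal K\subseteq\mathcal K$, and $Q_{Q_xy}=Q_xQ_yQ_x$. Hence $(Q_xy)^2=Q_xQ_yx^2$. Also $Q_{x+\lambda e}=Q_x+2\lambda L_x+\lambda^2I$, $\det(Q_xy)=(\det x)^2\det y$ and $Q_{\exp(x/2)}=\exp(L_x)$.

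**(J2)** If a product of maps $Q_x$ with $x\succ0$ fixes $e$, it is an automorphism of $\mathcal J$. It is then orthogonal and preserves eigenvalues.

**(J3)** A Jordan frame $\{e_i\}$ gives an orthogonal Peirce decomposition $v=\sum_{i\le l}v_{il}$. Let $x=\sum\lambda_ie_i$ and $y=\sum\lambda_i'e_i$. The maps $L_x$, $Q_x$ and the derivative of $x\mapsto x^k$ multiply $v_{il}$ by $(\lambda_i+\lambda_l)/2$, $\lambda_i\lambda_l$ and $\sum_{j=0}^{k-1}\lambda_i^j\lambda_l^{k-1-j}$, respectively. Consequently
$$\langle x,Q_vy\rangle=\langle v,(2L_xL_y-L_{x\circ y})v\rangle=\tfrac12\sum_{i\le l}(\lambda_i\lambda_l'+\lambda_l\lambda_i')\|v_{il}\|_F^2 .$$

**(J4)** For an idempotent $q$, the map $x\mapsto x_q:=Q_qx$ is the orthogonal projection onto a subalgebra $\mathcal J_q$ with identity $q$ and rank $\operatorname{tr}q$. The number $\langle q,x\rangle$ is at most the sum of the $\operatorname{tr}q$ largest eigenvalues of $x$. The map $L_{e-q}$ vanishes on $\mathcal J_q$ and has eigenvalues in $\{1/2,1\}$ on its orthogonal complement, so
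$$\langle e-q,x^2\rangle\le\|x-x_q\|_F^2\le2\langle e-q,x^2\rangle .\tag{3}$$

Powers, exponentials, logarithms and determinants of elements of $\mathcal J_q$ are taken in $\mathcal J_q$.

**Lemma 2.1** *Let $s\succ0$ and let $q$ be an idempotent. Then $\Theta:=Q_{s^{1/2}}Q_{s_q^{-1/2}}:\mathcal J_q\to\mathcal J$ preserves squares and traces, and hence nonzero eigenvalues. The idempotent $\bar q:=\Theta q$ satisfies*
$$Q_{\bar q}Q_{s^{-1/2}}v=\Theta Q_{s_q^{-1/2}}v_q\qquad(v\in\mathcal J).$$

*Proof* Put $a=s_q^{-1/2}$. Then $Q_a=Q_qQ_aQ_q$, so $Q_as=q$. For $x\in\mathcal J_q$, (J1) gives $(\Theta x)^2=\Theta Q_xQ_as=\Theta x^2$ and $\operatorname{tr}\Theta x=\langle x,Q_as\rangle=\operatorname{tr}x$. The last claim follows from $Q_{\bar q}=Q_{s^{1/2}}Q_a^2Q_{s^{1/2}}$. □

The next lemma is a form of Kadison's inequality [18].

**Lemma 2.2** *Let $f_i\succeq0$, $\sigma=\sum f_i\succ0$ and $v=\sum\xi_if_i$ with real $\xi_i$. Then $Q_v\sigma^{-1}\preceq\sum\xi_i^2f_i$.*

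*Proof* After applying $Q_{\sigma^{-1/2}}$, we may assume by (J1) that $\sigma=e$. Then $0\preceq\sum_iQ_{v-\xi_ie}f_i=\sum\xi_i^2f_i-v^2$. □

## 3 Problem Background

Let $A:\mathcal J\to\mathbb R^m$ be surjective, with $m\ge1$. We study
$$\text{(P)}\ \ \min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\}.$$
Throughout, we assume that there is a feasible triple $(x^*,y^*,s^*)$ with $\langle x^*,s^*\rangle=0$. Strict feasibility, which is assumed in [5], implies this.

The starting point is that of [3, 5]. Let $u^0$ and $v^0$ have minimum norm subject to $Au^0=b$ and $A^*\bar y+v^0=c$. Choose $\rho>0$ with $\rho\ge\max\{\|u^0\|_2,\|v^0\|_2\}$, put $x^0=s^0=\rho e$, and let $y^0$ be arbitrary. Let $\Psi\ge1$ satisfy $\|x^*\|_2,\|s^*\|_2\le\Psi\rho$.

For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a triple with $x,s\succ0$ and
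$$\begin{gathered}\|Ax-b\|\le\varepsilon\|Ax^0-b\|,\qquad\|A^*y+s-c\|\le\varepsilon\|A^*y^0+s^0-c\|,\\ \langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle .\end{gathered}\tag{4}$$
With $\mu=\langle x,s\rangle/r$, $0<\tau\le1/4$ and $0<\beta\le1/2$, the wide neighborhood of [5] is
$$\mathcal N(\tau,\beta)=\{(x,y,s):x,s\succ0,\ \|(\tau\mu e-Q_{x^{1/2}}s)^+\|_F\le\beta\tau\mu\}.$$

Until Sect. 6.2 we suppose that $\Psi$ is known. Dividing $b$, $c$ and all points by $\Psi\rho$ does not affect (4). We may thus assume
$$\rho=1/\Psi,\qquad\|u^0\|_2,\ \|v^0\|_2,\ \|x^*\|_2,\ \|s^*\|_2\le1 .\tag{5}$$

We work in exact real arithmetic. An *iteration* consists of $\mathcal O(m)$ Jordan products, $\mathcal O(m^2n)$ scalar operations, and $\mathcal O(1)$ spectral decompositions in $\mathcal J$ or of symmetric matrices of order at most $m+3$. This is comparable to forming and solving one dense Newton system.

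## 4 Slice Rank and New Potential Function

The number $\vartheta$ in (1) satisfies $1\le\vartheta\le\min\{m,r\}$. We call it the *slice rank* of $A$.

*Remark 4.1* For real SDP, the constraint matrices form a tensor of order three. Its slice rank in the sense of Tao [19] is the least total codimension of subspaces $W_1\subseteq\mathbb R^m$ and $W_2,W_3\subseteq\mathbb R^r$ on whose product it vanishes. That number lies between $\vartheta$ and $2\vartheta$. For the lower bound, let $q$ project onto $W_2\cap W_3$. For the upper bound, take $W_2=W_3=\operatorname{range}q$.

### 4.1 Finding a Small Cover

We do not need a minimizer of (1). Put $V=\operatorname{range}A^*+\operatorname{span}\{c,e\}$ and $M=\dim V\le m+2$. For $0<\omega<1$, an *$\omega$-cover* is an idempotent $q$ together with a subspace $U\subseteq\mathcal J_q$ containing $q$, such that
$$\min_{u\in U}\|v_q-u\|_F\le\omega\|v\|_F\qquad(v\in V).\tag{6}$$
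Its *size* is $N=r-\operatorname{tr}q+\dim U\ge1$.

For a tuple $h=(h_j)$ in $\mathcal J$, let $\Gamma(h)$ be its Gram matrix. For a matrix $C$, let $Ch$ be the tuple with entries $\sum_iC_{ji}h_i$.

**Procedure Cover.** Start with $h=a$, where $a=(a_1,\dots,a_M)$ is an orthonormal basis of $V$. Repeat the following round $L=\lceil10\log_2(M/\omega^2)\rceil$ times.

1. Put $\sigma=\sum h_j^2$ and $E=\operatorname{tr}\sigma=\operatorname{tr}\Gamma(h)$. Find the least $i$ such that the $i$ largest eigenvalues of $\Gamma(h)$, or those of $\sigma$, sum to at least $E/3$.
2. In the first case, replace $h$ by $(I-P/2)h$, where $P$ is the orthogonal projector onto $i$ corresponding eigenvectors. Otherwise replace every $h_j$ by $Q_{e-f/2}h_j$, where $f$ is the sum of $i$ corresponding primitive idempotents.

**Lemma 4.1** *These $L$ rounds yield an $\omega$-cover of size $N\le61\vartheta$.*

*Proof* For a subspace $V'$, put $\vartheta(V')=\min_q(r-\operatorname{tr}q+\dim Q_qV')$. Then $\vartheta(V)\le\vartheta+2\le3\vartheta$. By Lemma 2.1, $\vartheta(Q_xV')\le\vartheta(V')$ for $x\succ0$. Hence $\vartheta(\operatorname{span}h)\le3\vartheta$ in every round.

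Let $q'$ attain this minimum, and let $l=\dim Q_{q'}\operatorname{span}h$. An orthogonal transformation of the tuple changes neither $\sigma$ nor the spectrum of $\Gamma$, and can be chosen so that $Q_{q'}h_j=0$ for $j>l$. By (3),
$$E\le\sum_{j\le l}\|h_j\|_F^2+2\langle e-q',\sigma\rangle .$$
Thus either the sum or $\langle e-q',\sigma\rangle$ is at least $E/3$. By (J4), $i\le3\vartheta$.

A round of the first kind lowers $E$ by $\frac34\operatorname{tr}(P\Gamma)\ge E/4$. For the second kind, (J3) gives $Q_{e-f/2}^2\preceq I-\frac34L_f$, so $E$ drops by at least $\frac34\langle f,\sigma\rangle\ge E/4$. At the end, $E\le M(3/4)^L$.

The final tuple is $h_j=\sum_iC_{ji}Ta_i$, where $C$ and $T$ are the products of the maps of the first and second kind. Put $x=T^*e$. By (J1),
$$0\prec x\preceq e,\qquad0\prec C^\top C\preceq I,\qquad\det(x)\det(C^\top C)\ge4^{-3\vartheta L}.$$
So $x$ and $C^\top C$ together have at most $60\vartheta$ eigenvalues below $2^{-L/10}$. Call these eigenvalues small. Let $q$ be the spectral idempotent of $x$ for its other eigenvalues, and let $Z$ be spanned by the eigenvectors of $C^\top C$ with small eigenvalues. Define
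$$U=\mathbb Rq+Q_q\Big\{\sum\xi_ia_i:\xi\in Z\Big\}.$$
The size of $(q,U)$ is at most $60\vartheta+1$.

It suffices to check (6) for $v=\sum\xi_ia_i$ with $\xi\perp Z$. The map $Q_{x^{-1/2}}T^*$ fixes $e$, so $T^*T=Q_x$ by (J2). Also $Tv=\sum_j(C^{-\top}\xi)_jh_j$. By (J3) and the Cauchy–Schwarz inequality,
$$2^{-L/5}\|v_q\|_F^2\le\langle v,Q_xv\rangle=\|Tv\|_F^2\le2^{L/10}|\xi|^2M(3/4)^L.$$
Since $3/4\le2^{-2/5}$, we get $\|v_q\|_F^2\le2^{-L/10}M|\xi|^2\le\omega^2\|v\|_F^2$. □

### 4.2 The Potential and the Wide Neighborhood

Fix an $\omega$-cover $(q,U)$ of size $N$, and put
$$d=\dim U,\qquad\gamma=4N/r,\qquad p=\lceil\log_2(1+r/N)\rceil,\qquad\delta=10^{-5}.$$
Note that $2^{-p}\le\gamma/4$. Let $\bar x\succeq e$ satisfy $\operatorname{tr}\bar x\le5r$; it will be chosen in Lemma 6.1.

A *state* is a pair $(z,h)$. Here $h=(h_1,\dots,h_d)$ is a basis of $U$, and $z=(y,\nu)$ satisfies $\nu>0$ and
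$$s=c-A^*y+\nu(e-v^0)\succ0 .$$
Every change $\Delta s$ induced by a change $\Delta z$ lies in $V$. In $\mathcal J_q$ define
$$\bar h_j=Q_{s_q^{-1/2}}h_j,\qquad\sigma=\sum_j\bar h_j^2,\qquad W=\sigma^{p-1},\qquad w_1=\sigma^p+\sum_jQ_{\bar h_j}W,$$
and let $G$ be the positive semidefinite matrix with entries $G_{ij}=\langle W,\bar h_i\circ\bar h_j\rangle$. If $q=0$, all these terms are absent.

Expanding $\sum_{i<j}(\xi_i\bar h_j-\xi_j\bar h_i)^2\succeq0$ gives
$$\Big(\sum\xi_j\bar h_j\Big)^2\preceq|\xi|^2\sigma .\tag{7}$$
The span of the $\bar h_j$ contains $s_q^{-1}$, so $\sigma$ is invertible in $\mathcal J_q$.

For $0<t\le1$, let $\ell_t(z)=\frac{\gamma}{2t}\big(\langle u^0+t\bar x,s\rangle+5r\nu\big)$. Our potential is
$$\begin{aligned}\Phi_t(z,h)={}&\ell_t(z)+\Big[\tfrac1p\operatorname{tr}\sigma^p-\log\det\Gamma(h)\Big]+\big[\log\det s_q-\log\det s\big]\\&-\gamma\log\det s-N\log\langle\bar x,s\rangle-10N\log\nu .\end{aligned}$$
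The first bracket is the Jordan form of the function in [13], applied to $s_q$ and $U$. The second is the Schur complement barrier.

In the algebra $\mathcal J_q\times\mathcal J\times\mathbb R^2$, define
$$w=(w_1,w_2,N,10N),\qquad w_2=e-\bar q+\gamma e,$$
$$D\Delta z=\Big(Q_{s_q^{-1/2}}\Delta s_q,\ Q_{s^{-1/2}}\Delta s,\ \frac{\langle\bar x,\Delta s\rangle}{\langle\bar x,s\rangle},\ \frac{\Delta\nu}{\nu}\Big),$$
with $\bar q$ as in Lemma 2.1. Put $g=\nabla\ell_t-D^*w$ and $H=D^*L_wD$. Thus $H$ is the Schur complement matrix of the $xs$ direction in this enlarged algebra. It is positive definite because $A^*$ is injective. We use the norms
$$\|\Delta z\|^2=\Delta z^\top H\Delta z=\langle w,(D\Delta z)^2\rangle,\qquad\|g\|_*^2=g^\top H^{-1}g .$$

An element $w'$ of the enlarged algebra determines the primal element
$$X(w')=\frac{2t}\gamma\Big(Q_{s_q^{-1/2}}w_1'+Q_{s^{-1/2}}w_2'+\frac{w_3'\,\bar x}{\langle\bar x,s\rangle}\Big).$$
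The map $X$ preserves order, and $\langle X(w'),s\rangle=\frac{2t}\gamma(\operatorname{tr}w'-w_4')$. The primal iterate of a state is $X(w)$.

We call a state

- *balanced* if $\|G-I\|_F\le\delta$;
- *centered* if it is balanced and $\|g\|_*\le\delta$;
- *regular* if $10\,\omega\sqrt r\operatorname{cond}(s)\le1$.

**Lemma 4.2** *At a balanced state, $\operatorname{tr}\sigma^p\le1.5d$, $\operatorname{tr}(w_1+w_2)\le7N$, $\operatorname{tr}w\le18N$, and $(X(w),y,s)\in\mathcal N(\tau,\beta)$.*

*Proof* We have $\operatorname{tr}w_1=2\operatorname{tr}\sigma^p=2\operatorname{tr}G\le3d$ and $\operatorname{tr}w_2=r-\operatorname{tr}q+4N$. This gives the trace bounds. For $x=X(w)$ we obtain $\langle x,s\rangle\le4tr$ and $x\succeq2ts^{-1}$. Hence $Q_{s^{1/2}}x\succeq\frac12\mu e$. Since $Q_{x^{1/2}}s$ has the same spectrum [2, Proposition 21], the positive part in the definition of $\mathcal N(\tau,\beta)$ is zero. □

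## 5 Step Size Selection

The steps have to meet two requirements:

A1. For fixed $t$, a centered state is restored in $\mathcal O(p)$ steps.

A2. At a centered state, $t$ can be reduced by a fraction of order $1/\sqrt N$.

### 5.1 Technical Lemmas

The first lemma shows that a weight of trace $\mathcal O(N)$ controls all $r$ eigenvalues of a scaled step.

**Lemma 5.1** *At a balanced regular state, $\|D\Delta z\|_2\le6\|\Delta z\|$ for all $\Delta z$.*

*Proof* Let $\|\Delta z\|=1$ and $D\Delta z=(k_1,k_2,k_3,k_4)$. Clearly $|k_3|,|k_4|\le1$. By Lemma 2.1, $\Theta k_1=Q_{\bar q}k_2$, so $\|k_1\|_F\le\|k_2\|_F\le\gamma^{-1/2}$.

Separating the eigenvalues of $\sigma$ at $1/2$ gives $W\preceq2\sigma^p+2^{1-p}q\preceq2(w_1+\gamma q)$. Hence $\langle W,k_1^2\rangle\le2$. Also $\|W\|_2\le\max\{1,\operatorname{tr}\sigma^p\}\le2N$.

By (6) and $s_q\succeq\lambda_{\min}(s)q$, we can write $k_1=k'+k''$, where $k'=\sum\xi_j\bar h_j$ and
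$$\|k''\|_F\le\omega\operatorname{cond}(s)\|k_2\|_F\le\frac1{20\sqrt N}.$$
The triangle inequality for the seminorm $k\mapsto\langle W,k^2\rangle^{1/2}$ gives
$$(\xi^\top G\xi)^{1/2}=\langle W,k'^2\rangle^{1/2}\le1.5 .$$
Thus $|\xi|\le1.6$.

Let $f\in\mathcal J_q$ be the spectral idempotent of $\sigma$ for the eigenvalues at most $1$. By (7),
$$\pm2|\xi|k'\preceq k'^2+|\xi|^2q\preceq|\xi|^2(\sigma+q).$$
Applying $Q_f$ gives $\|Q_fk'\|_2\le|\xi|$. Since $q-f\preceq W$, (3) gives $\|k'-Q_fk'\|_F\le1.5\sqrt2$. Therefore $\|k_1\|_2\le1.6+1.5\sqrt2+0.05\le4$.

Finally, $e-\bar q\preceq w_2$ and (3) give $\|k_2-Q_{\bar q}k_2\|_F\le\sqrt2$. Hence $\|k_2\|_2\le4+\sqrt2\le6$. □

For a fixed state, $a\in\mathcal J_q$ and $\xi\in\mathbb R^d$, put
$$\sigma(a,\xi)=\sum_j\exp(\xi_j)\big(Q_{\exp(a/2)}\bar h_j\big)^2,\qquad\psi(a,\xi)=\tfrac1p\operatorname{tr}\sigma(a,\xi)^p,$$
$$R=\psi(a,\xi)-\psi(0,0)-\langle w_1,a\rangle-\sum_jG_{jj}\xi_j,\qquad E=\langle w_1,a^2\rangle+\sum_jG_{jj}\xi_j^2 .$$

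**Lemma 5.2** *Let $\epsilon=\max\{\|a\|_2,\|\xi\|_\infty\}$. For any integer $p\ge1$:*

(i) *if $\epsilon\le1/(6p)$, then $R\le3pE$;*

(ii) *if $\epsilon\le1/20$, then $R+0.48\langle w_1,a^2\rangle\ge E/30$.*

*Proof* Define an inner product on $\mathcal J_q$ by $(u,v)_\sigma=\langle L_WL_\sigma^{-1}u,v\rangle$. Let $W'$ be the derivative of $\sigma\mapsto\sigma^{p-1}$. Then
$$\|u\circ\sigma\|_\sigma^2\le\langle\sigma^p,u^2\rangle,\qquad\|v\|_\sigma^2\le\langle W,Q_v\sigma^{-1}\rangle,\qquad0\le\langle W'v,v\rangle\le(p-1)\|v\|_\sigma^2 .\tag{8}$$
Indeed, by (J3) it suffices to check these on each Peirce space of $\sigma$. After clearing denominators, each follows from $\lambda_i^j\lambda_l^k+\lambda_i^k\lambda_l^j\le\lambda_i^{j+k}+\lambda_l^{j+k}$ for $j,k\ge0$.

Write $a=\sum a_ie_i$ in a Jordan frame of $\mathcal J_q$, and put $f_{ij}=Q_{\bar h_j}e_i\succeq0$. By (J1),
$$\sigma(a,\xi)=\exp(L_a)\sum_{i,j}\exp(a_i+\xi_j)f_{ij}.\tag{9}$$
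By (8) and Lemma 2.2, for all real $\theta_{ij}$,
$$\Big\|\sum\theta_{ij}f_{ij}\Big\|_\sigma^2\le\sum\theta_{ij}^2\langle W,f_{ij}\rangle .\tag{10}$$
Define $P,Y,B,Z\ge0$ by $P^2=\langle\sigma^p,a^2\rangle$ and
$$Y^2=\sum a_i^2\langle W,f_{ij}\rangle,\quad B^2=\sum\xi_j^2\langle W,f_{ij}\rangle,\quad Z^2=\sum(a_i+\xi_j)^2\langle W,f_{ij}\rangle .$$
Then $E=P^2+Y^2+B^2$ and $|Z-B|\le Y$.

(i) Put $v=\sum(a_i+\xi_j)f_{ij}$, so that $\|v\|_\sigma\le Z$. Differentiate along $\alpha\mapsto(\alpha a,\alpha\xi)$ at $\alpha=0$. By (9), $\dot\sigma=a\circ\sigma+v$, so $\dot\psi=\langle w_1,a\rangle+\sum G_{jj}\xi_j$. Furthermore,
$$\begin{aligned}\ddot\psi&=\langle W'\dot\sigma,\dot\sigma\rangle+\langle a\circ W,\,a\circ\sigma+2v\rangle+Z^2\\&=\langle W'\dot\sigma,\dot\sigma\rangle+\|\dot\sigma\|_\sigma^2+Z^2-\|v\|_\sigma^2 .\end{aligned}$$
By (8),
$$0\le\ddot\psi\le p(P+\|v\|_\sigma)^2+Z^2-\|v\|_\sigma^2\le p(P+Z)^2\le3pE .$$

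Keep the frame fixed and regard $\psi$ as a function of the vector $\pi=((a_i),(\xi_j))$. Translating $\pi$ amounts to replacing each $\bar h_j$ by $\exp(\xi_j/2)Q_{\exp(a/2)}\bar h_j$. The calculation above applies to any tuple with invertible $\sigma$, so at every point
$$0\preceq\nabla^2\psi\preceq3p\operatorname{Diag}(\nabla\psi).$$
Let $\pi^2$ be the componentwise square and $E(\alpha)=\nabla\psi(\alpha\pi)^\top\pi^2$. The Cauchy–Schwarz inequality gives $E'(\alpha)=\pi^\top\nabla^2\psi(\alpha\pi)\,\pi^2\le3p\epsilon E(\alpha)$. Thus $E(\alpha)\le2E$ on $[0,1]$, and Taylor's formula gives $R\le3pE$.

(ii) Now put $u=\exp(a/2)-q$ and $v=\sum(\exp(a_i+\xi_j)-1)f_{ij}$. Then $\sigma+v\succeq0$ and $\sigma(a,\xi)=Q_{q+u}(\sigma+v)$. The function $\operatorname{tr}x^p$ is convex on the cone, and $Q_{q+u}W\succeq W+2u\circ W$. Hence
$$\psi(a,\xi)-\psi(0,0)\ge\langle W,\sigma(a,\xi)-\sigma\rangle\ge\langle W,v\rangle+2\langle\sigma^p,u\rangle+2(u\circ\sigma,v)_\sigma .$$
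For $|\theta|\le0.1$ we have $\exp\theta-1-\theta\ge0.48\theta^2$ and $|\exp\theta-1|\le1.052|\theta|$. Also $2|\exp(a_i/2)-1|\le1.013|a_i|$. With (8) and (10), this yields
$$R\ge0.48Z^2+0.24P^2-1.07PZ .$$
Since $1.07PZ\le0.42Z^2+0.682P^2$,
$$R+0.48(P^2+Y^2)\ge0.06Z^2+0.038P^2+0.48Y^2 .$$
The claim follows from $\langle w_1,a^2\rangle=P^2+Y^2$ and $E\le P^2+\frac43Z^2+5Y^2$. □

**Lemma 5.3** *Let $(z,h)$ be balanced and regular. For $\Delta z$ and an invertible matrix $C$, put $\Xi=\log(C^\top C)$ and $\varrho^2=\|\Delta z\|^2+\|\Xi\|_F^2$. If $\varrho\le1/150$, then $(z+\Delta z,Ch)$ is a state, $\pm\Delta s\preceq s/25$, and*
$$\mathcal R:=\Phi_t(z+\Delta z,Ch)-\Phi_t(z,h)-g^\top\Delta z-\langle G-I,\Xi\rangle\ge\varrho^2/32 .$$
*If $\varrho\le1/(150p)$, then also $\mathcal R\le4p\varrho^2$.*

*Proof* By Lemma 5.1, $k=D\Delta z$ satisfies $\|k\|_2\le6\varrho\le1/25$. This proves the first two claims. The potential is invariant under orthogonal transformations of the basis. By a singular value decomposition, we may assume $C=\operatorname{Diag}(\exp(\xi_j/2))$.

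Put $a=-\log(q+k_1)$. Then
$$\|a\|_2\le\tfrac{25}{24}\|k_1\|_2,\qquad0.48a^2\preceq a+k_1\preceq0.6k_1^2,\qquad k_1^2/1.06\preceq a^2\preceq1.1k_1^2 .$$
The map $Q_{(s_q+\Delta s_q)^{-1/2}}Q_{s_q^{1/2}}Q_{\exp(-a/2)}$ fixes $q$. By (J2), the new $\sigma$ has the same eigenvalues as $\sigma(a,\xi)$. So the first bracket of $\Phi_t$ contributes $R+\langle w_1,a+k_1\rangle$ to $\mathcal R$. By Lemma 5.2, this is at least $1/32$ times $\langle w_1,k_1^2\rangle+|\xi|^2$. If $\varrho\le1/(150p)$, it is at most $4p$ times that quantity.

Let $\phi(k)=\operatorname{tr}(k-\log(e+k))$, in $\mathcal J$ or in $\mathbb R$. By Lemma 2.1, the other terms contribute
$$\big[\phi(k_2)-\phi(Q_{\bar q}k_2)\big]+\gamma\phi(k_2)+N\phi(k_3)+10N\phi(k_4).\tag{11}$$
For $\|k\|_2\le1/25$, the Hessian $Q_{(e+k)^{-1}}$ of $\phi$ has eigenvalues in $[0.9,1.1]$. The gradient of $\phi$ at $Q_{\bar q}k_2$ lies in $\mathcal J_{\bar q}$, so it is orthogonal to $k_2-Q_{\bar q}k_2$. By Taylor's formula and (3), the sum (11) lies between $0.45$ and $1.1$ times $\langle w_2,k_2^2\rangle+Nk_3^2+10Nk_4^2$. Adding the two contributions proves the lemma. □

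### 5.2 Choosing the Step Size to Satisfy A1

**Procedure Center.** Put $\bar\alpha=\delta/(8p)$. Until the state is centered, take one of the following steps with $\alpha=\bar\alpha$.

- *Basis step*, if the state is not balanced: replace $h$ by $\exp\!\big(-\frac\alpha2\frac{G-I}{\|G-I\|_F}\big)h$.
- *Newton step*, otherwise: replace $z$ by $z-\alpha H^{-1}g/\|g\|_*$.

As in classical barrier methods [20], we count these steps through the decrease of the potential.

**Lemma 5.4** *Along a basis step, or a Newton step from a regular state, the change in $\Phi_t$ is at most $-\alpha\delta/2$ for all $\alpha\in[0,\bar\alpha]$. A full step thus lowers $\Phi_t$ by at least $\delta^2/(16p)$.*

*Proof* For a Newton step, Lemma 5.3 bounds the change by $-\alpha\delta+4p\alpha^2$. For a basis step, diagonalize $G$ and apply Lemma 5.2(i) with $a=0$. Since $\|G-I\|_F>\delta$, the change is at most
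$$-\alpha\|G-I\|_F+3p\alpha^2(1+\|G-I\|_F)\le-\alpha\delta+4p\alpha^2 .$$
Finally, $4p\alpha\le\delta/2$. □

**Lemma 5.5** *Suppose that Center starts from a balanced state with $\|g\|_*\le2\delta$ and $11\,\omega\sqrt r\operatorname{cond}(s)\le1$. Then all its states are regular, and it stops after at most $640p$ steps.*

*Proof* Measure $\varrho$ from the initial state, as in Lemma 5.3. Where $\varrho\le1/150$, the condition number of $s$ grows by a factor of at most $26/24$, so the state is regular. In this region, the potential minus its initial value is at least
$$-\sqrt5\,\delta\varrho+\varrho^2/32\ge-40\delta^2 .$$
The left side is positive at $\varrho=1/150$. By Lemma 5.4, the steps trace a continuous path on which the potential never exceeds its initial value. By induction on the steps, this path cannot reach $\varrho=1/150$. The total decrease is therefore at most $40\delta^2$, which allows at most $640p$ steps. □

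### 5.3 Choosing the Step Size to Satisfy A2

We first correct the primal iterate so that its residual is known exactly.

**Lemma 5.6** *At a centered regular state, $\mathcal O(\log2p)$ solves with $H$ give $\tilde x\succeq ts^{-1}$ and $\zeta>0$ such that $\langle\tilde x,s\rangle+\zeta\nu\le10rt$ and*
$$\langle u^0+t\bar x,\Delta s\rangle+5r\Delta\nu=\langle\tilde x,\Delta s\rangle+\zeta\Delta\nu\qquad\text{for all }\Delta z.\tag{12}$$
*In particular, $A(\tilde x-t\bar x)=b$.*

*Proof* Put $g_0=g$ and $j=\lceil\log_2p\rceil$. For $0\le i\le j$, define
$$k^{(i)}=DH^{-1}g_i,\qquad v^{(i)}=2^{i+1}Q_{k^{(i)}}w\succeq0,\qquad g_{i+1}=-D^*v^{(i)} .$$
Then $\operatorname{tr}v^{(i)}=2^{i+1}\|g_i\|_*^2$, and Lemma 5.1 gives $\|g_{i+1}\|_*\le6\operatorname{tr}v^{(i)}$. By induction,
$$24\cdot2^i\|g_i\|_*\le(24\delta)^{2^i}.$$
Hence $\|g_i\|_*\le2^{-i}\delta$ and $\operatorname{tr}v^{(j)}\le2^{-p}\le\min\{1,\gamma/4\}$. Set
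$$\tilde w=w+\sum_{i\le j}w\circ k^{(i)}+\sum_{i<j}v^{(i)} .$$
Since $D^*(w\circ k^{(i)})=g_i$, we have $D^*\tilde w=D^*w+g=\nabla\ell_t$. Since $|\langle w,k^{(i)}\rangle|\le\sqrt{18N}\|g_i\|_*$, we have $\operatorname{tr}\tilde w\le19N$.

Let $\hat e$ be the identity of the enlarged algebra. By (J1),
$$2^{-i-3}w+w\circ k^{(i)}+v^{(i)}=2^{-i-3}Q_{\hat e+2^{i+2}k^{(i)}}w\succeq0 .$$
Summing over $i$ gives $\tilde w\succeq\frac34w-v^{(j)}$.

Put $\tilde x=X(\tilde w)$ and $\zeta=2t\tilde w_4/(\gamma\nu)>0$. The equation $D^*\tilde w=\nabla\ell_t$ is (12), and $\langle\tilde x,s\rangle+\zeta\nu=\frac{2t}\gamma\operatorname{tr}\tilde w\le10rt$. Finally,
$$X(w)\succeq2ts^{-1},\qquad X(v^{(j)})\preceq\langle X(v^{(j)}),s\rangle s^{-1}\preceq\tfrac t2s^{-1},$$
so $\tilde x\succeq ts^{-1}$. Taking $\Delta\nu=0$ in (12) gives the last claim. □

**Lemma 5.7** *At a centered regular state,*
$$\nu\le15t,\qquad\operatorname{tr}s\le\langle\bar x,s\rangle\le15r,\qquad\operatorname{tr}\tilde x\le36r,\qquad\operatorname{cond}(s)\le540r^2/t .$$

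*Proof* Apply (12) with $\Delta z=z-(y^*,0)$, so that $\Delta s=s-s^*$. The right side is at most $10rt$. By (5), $A(u^0-x^*)=0$ and $\langle x^*,s^*\rangle=0$,
$$\langle u^0,s-s^*\rangle=\langle x^*,s\rangle+\nu\langle u^0-x^*,e-v^0\rangle\ge-4r\nu .$$
Also $\langle\bar x,s^*\rangle\le5r$. Hence $t\langle\bar x,s\rangle+r\nu\le15rt$, which gives the first two bounds.

Next apply (12) with $\Delta z=(\bar y,1)-z$, so that $\Delta s=e-s$. This gives
$$\operatorname{tr}\tilde x\le10rt+\operatorname{tr}(u^0+t\bar x)-\langle u^0,s\rangle+5r\le36r .$$
Since $\tilde x\succeq ts^{-1}$, we get $\lambda_{\min}(s)\ge t/(36r)$, and the last bound follows. □

**Lemma 5.8** *Let $\eta=\delta/(35\sqrt N)$. If $t$ is replaced by $t/(1+\eta)$ at a centered regular state, the state remains balanced and satisfies $\|g\|_*\le2\delta$.*

*Proof* The objects $G$, $w$, $D$ and $H$ do not depend on $t$. The function $\ell_t$ changes by $\eta\big(\ell_t-\frac\gamma2\langle\bar x,s\rangle\big)$. We have $\|\nabla\ell_t\|_*\le\delta+\sqrt{\operatorname{tr}w}\le5\sqrt N$. With $k=D\Delta z$, Lemma 5.7 gives
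$$\tfrac\gamma2|\langle\bar x,\Delta s\rangle|\le30N|k_3|\le30\sqrt N\|\Delta z\| .$$
Thus $g$ changes by at most $35\eta\sqrt N=\delta$ in the dual norm. □

## 6 Algorithm and Its Convergence

The preceding procedures combine into the following method.

**Algorithm 1** Given $\varepsilon$ and $\Psi$, scale the data as in (5). Put $t_*=\varepsilon\rho^2/(2000r)$ and $\omega=t_*/(6000r^3)$.

Step 1 Compute an $\omega$-cover by Lemma 4.1.

Step 2 Set $t=1$ and $z=(\bar y,1)$, so that $s=e$. Choose $h$ and $\bar x$ by Lemma 6.1 below.

Step 3 If $t\le t_*$, go to Step 5.

Step 4 Replace $t$ by $t/(1+\eta)$, run Center, and return to Step 3.

Step 5 Compute $\tilde x$ by Lemma 5.6. With $\theta=30rt/\rho$, form
$$(\hat x,\hat y,\hat s)=(1-\theta)\,(\tilde x-t\bar x,\ y,\ c-A^*y)+\theta\,(x^0,y^0,s^0),$$
and return it in the original scale.

**Lemma 6.1** *In $\mathcal O(p\sqrt N\log(r+N))$ iterations one can find $h$ and $\bar x\succeq e$, with $\operatorname{tr}\bar x\le5r$, for which the state in Step 2 is centered.*

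*Proof* We first find a balanced basis, assuming $d\ge1$. Here $\bar h=h$. For $\chi\ge0$, consider
$$F_\chi(h)=\chi\operatorname{tr}\sigma+\tfrac1p\operatorname{tr}\sigma^p-\log\det\Gamma(h),\qquad G_\chi=\chi\Gamma(h)+G .$$
Apply Lemma 5.2(i) with the exponents $1$ and $p$, as in Lemma 5.4. If $\|G_\chi-I\|_F>\delta$, a basis step with $G_\chi$ in place of $G$ lowers $F_\chi$ by at least $\delta^2/(16p)$.

If $\|G_\chi-I\|_F\le2\delta$, convexity of $\operatorname{tr}x^p$ gives, for every invertible $C$,
$$\begin{aligned}F_\chi(Ch)-F_\chi(h)&\ge\langle G_\chi,C^\top C-I\rangle-\log\det(C^\top C)\\&\ge d-\operatorname{tr}G_\chi+\log\det G_\chi\ge-4\delta^2 .\end{aligned}$$
From such a basis, at most $64p$ steps restore $\|G_\chi-I\|_F\le\delta$.

Begin with $\chi=d/\delta$ and an orthonormal basis divided by $\sqrt\chi$. Then $\|G_\chi-I\|_F\le\operatorname{tr}\sigma^p\le\delta$. While $\chi>\delta/(r+2d)$, multiply $\chi$ by $1-\delta/(2\sqrt d)$ and restore. Each reduction changes $G_\chi$ by at most $\delta$, since $0\preceq\chi\Gamma\preceq2I$. Then set $\chi=0$ and restore once more. This last change is also at most $\delta$, since $\operatorname{tr}\Gamma=\operatorname{tr}\sigma\le r+\operatorname{tr}\sigma^p\le r+2d$. There are $\mathcal O(\sqrt d\log(r+d))$ reductions, and the final basis is balanced.

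Now put
$$x'=\tfrac2\gamma(w_1+w_2)-u^0,\qquad\bar x=\Big(1+\frac r{2\operatorname{tr}x'}\Big)x' .$$
By (5) and Lemma 4.2, $x'\succeq e$ and $\operatorname{tr}x'\le4.5r$. So $\bar x\succeq e$ and $\operatorname{tr}\bar x\le5r$. Moreover $X(w)=u^0+\bar x$ and $\frac\gamma2\cdot5r=10N$, which together say that $g=0$. □

### 6.1 Complexity When $\Psi$ Is Known

**Theorem 6.1** *Let $A$ be surjective with slice rank $\vartheta$. Suppose that (P) and (D) have an optimal solution with zero gap, and let $(x^0,y^0,s^0)$ and $\Psi$ be as in Sect. 3. For $0<\varepsilon<1$, Algorithm 1 returns an $\varepsilon$-solution after*
$$\mathcal O\Big(\sqrt\vartheta\,\log\frac{2r}\vartheta\,\log\frac{2r\Psi}\varepsilon+\log m\Big)$$
*iterations, including those of Steps 1, 2 and 5. Every iterate $(X(w),y,s)$ at which a Newton system is solved lies in $\mathcal N(\tau,\beta)$.*

*Proof* We claim that the state is centered and regular at every visit to Step 3. At the first visit this follows from Lemma 6.1 and $s=e$. Suppose it holds at a visit with $t>t_*$. By Lemma 5.7,
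$$11\,\omega\sqrt r\operatorname{cond}(s)\le5940\,\omega r^{2.5}/t_*\le1 .$$
By Lemmas 5.8 and 5.5, Step 4 reaches a centered regular state within $640p$ steps. This proves the claim. Newton systems are solved only at balanced states, so Lemma 4.2 gives the neighborhood assertion.

In Step 5 we have $\theta<\varepsilon$. The triple $(\tilde x-t\bar x,y,c-A^*y)$ satisfies both linear equations. Hence the residuals of the output are exactly $\theta$ times those of $(x^0,y^0,s^0)$.

Next, $0\preceq t\bar x\preceq5rte$, and Lemma 5.7 gives $0\preceq\nu(e-v^0)\preceq30te$. Since $\theta\rho=30rt$,
$$(1-\theta)\tilde x\preceq\hat x\preceq\tilde x+30rte,\qquad(1-\theta)s\preceq\hat s\preceq s+30rte .$$
So $\hat x,\hat s\succ0$. By Lemmas 5.6 and 5.7,
$$\langle\hat x,\hat s\rangle\le10rt+30rt\cdot51r+900r^3t^2\le2000r^2t\le\varepsilon\rho^2r=\varepsilon\langle x^0,s^0\rangle .$$
Thus (4) holds.

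Step 1 takes $\mathcal O(\log(2mr\Psi/\varepsilon))$ iterations. Step 4 is executed $\mathcal O(\sqrt N\log(2r\Psi/\varepsilon))$ times, at a cost of $\mathcal O(p)$ iterations each. Since $N\le61\vartheta\le61r$, Steps 2 and 5 fit within the same total. Finally, $\sqrt N\,(2+\log(1+r/N))$ increases with $N$, so $p\sqrt N=\mathcal O(\sqrt\vartheta\log(2r/\vartheta))$. □

*Remark 6.1* The factor $\sqrt\vartheta\log(2r/\vartheta)$ is always $\mathcal O(\sqrt r)$, and the term $\log m$ comes only from Step 1. Using the trivial cover $q=0$ instead gives $\mathcal O(\sqrt r\log(2r\Psi/\varepsilon))$ iterations for every $m$.

### 6.2 Complexity When $\Psi$ Is Unknown

**Theorem 6.2** *Under the assumptions of Theorem 6.1, an $\varepsilon$-solution can be computed within the bound (2) without knowledge of $\Psi$.*

*Proof* Run Algorithm 1 with the guesses $\Psi_i=(2r/\varepsilon)^{2^i}$ for $i=0,1,\dots$. Abandon a run if a step leaves the set of states, if a call of Center exceeds $640p$ steps, or if the output is not an $\varepsilon$-solution.

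The space $V$ does not depend on the guess, so each run continues the rounds of Cover from the previous one. Lemma 6.1 does not use $x^*$ or $s^*$. Apart from the rounds of Cover, run $i$ therefore costs $\mathcal O(\sqrt\vartheta\log(2r/\vartheta)\log\Psi_i)$ iterations, whether or not its guess is valid.

By Theorem 6.1, a run with $\Psi_i\ge\Psi$ succeeds. The first such guess satisfies $\Psi_i\le\max\{2r/\varepsilon,\Psi^2\}$. Summing the geometric series of costs gives (2). □

**Corollary 6.1** *Consider a real SDP of order $r$ that satisfies the assumptions of Theorem 6.1. Suppose that, for some nonsingular matrix $T$,*
$$T^\top(A^*y)T=\begin{pmatrix}S_{11}(y)&S_{12}(y)\\S_{12}(y)^\top&S_{22}(y)\end{pmatrix},$$
*where $S_{11}$ has order $k$ and the linear map $S_{22}$ has rank $l$. Then an $\varepsilon$-solution can be found in $\mathcal O(\sqrt{k+l}\,\log(2r)\log(2r\Psi/\varepsilon))$ iterations, without knowledge of $T$, $k$, $l$ or $\Psi$.*

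*Proof* Let $q$ be the orthogonal projector onto the span of the last $r-k$ columns of $T$. Then (1) gives $\vartheta\le k+l$. Since $m\le r^2$, Theorem 6.2 gives the bound. □

The blocks $S_{11}$ and $S_{12}$ are unrestricted, so $m$ can exceed $k(r-k)$. For $k=l=\lfloor\sqrt r/2\rfloor$, the count is of order $r^{1/4}$ up to logarithms, while $\sqrt{\min\{m,r\}}$ can equal $r^{1/2}$. For fixed $k$ and $l$, the count is polylogarithmic in $r$.

## 7 Conclusion

For symmetric cone programs with independent constraints and a zero-gap optimal solution, the factor $\kappa r^{1.5}$ of [5] can be replaced by $\sqrt\vartheta$, up to logarithms, and the dependence on $\Psi$ becomes logarithmic. This is a polynomial improvement over both the $\sqrt r$ and the $\sqrt m$ bounds whenever the slice rank is polynomially smaller than $m$ and $r$.

The result concerns a new algorithm with one direction of $xs$ type, and makes no claim about the algorithm of [5] or the whole commutative class. The primal iterates are computed from the dual state, and the primal residual is made exact only in the last step. The constants are large and have not been optimized.

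## References

1. Nesterov, Y., Todd, M.J.: Primal–dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364 (1998)
2. Schmieta, S.H., Alizadeh, F.: Extension of primal–dual interior point algorithms to symmetric cones. Math. Program. **96**, 409–438 (2003)
3. Rangarajan, B.K.: Polynomial convergence of infeasible-interior-point methods over symmetric cones. SIAM J. Optim. **16**, 1211–1229 (2006)
4. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)
5. Liu, H., Yang, X., Liu, C.: A new wide neighborhood primal–dual infeasible-interior-point method for symmetric cone programming. J. Optim. Theory Appl. (2013). DOI 10.1007/s10957-013-0303-y
6. Yang, X., Liu, H., Zhang, Y.: An arc-search infeasible-interior-point method for symmetric optimization in a wide neighborhood of the central path. Optim. Lett. **11**, 135–152 (2017)
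7. Gu, G., Zangiabadi, M., Roos, C.: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. Eur. J. Oper. Res. **214**, 473–484 (2011)
8. Ye, Y., Todd, M.J., Mizuno, S.: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67 (1994)
9. Nesterov, Y., Todd, M.J., Ye, Y.: Infeasible-start primal–dual methods and infeasibility detectors for nonlinear programming problems. Math. Program. **84**, 227–267 (1999)
10. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
11. Anstreicher, K.M.: The volumetric barrier for semidefinite programming. Math. Oper. Res. **25**, 365–380 (2000)
12. Lee, Y.T., Sidford, A.: Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033 (2019)
13. Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
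14. Bürgisser, P., Garg, A., Oliveira, R., Walter, M., Wigderson, A.: Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. arXiv:1711.08039 (2017)
15. Derksen, H.: The $G$-stable rank for tensors and the cap set problem. Algebra Number Theory **16**, 1071–1097 (2022)
16. Doğan, M.L., Sakabe, K., Walter, M.: Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters. arXiv:2609.06633 (2026)
17. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
18. Kadison, R.V.: A generalized Schwarz inequality and algebraic invariants for operator algebras. Ann. Math. **56**, 494–503 (1952)
19. Tao, T.: A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, What's New (2016)
20. Gonzaga, C.C.: Large step path-following methods for linear programming, part I: barrier function method. SIAM J. Optim. **1**, 268–279 (1991)
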